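\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A Short Convergence Proof for Adaptive Tracking with Binary-Valued Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits adaptive tracking for stable minimum-phase linear systems whose output is seen only through a noisy binary sensor, the noise densities being known and bounded below on bounded sets. Zhang and Guo proposed a switching controller for this problem and stated that it is almost surely optimal for every bounded reference, with a polynomial regret bound. We give a short self-contained proof. The idea is to charge the switches of the controller to its large prediction errors, which are few by a determinant inequality. No double array martingale theory, stability analysis of the estimated model, or case distinction on the switching times is needed. The resulting regret bound is sharper than the original one, and is polylogarithmic for a suitable tuning. We take the initial gain matrices and their inverses to be uniformly bounded, and we correct one constant in the projection radius, so that a lower bound on the adaptation gain, which the original analysis also needs, is guaranteed. With the uncorrected constant we prove the original rate for non-anticipated probing, if either the noise has regular tails, as Gaussian noise does, or the radius grows slowly enough.
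\end{abstract}

\section{Introduction}

Many sensors report only whether a signal lies above a threshold. One-bit converters in communication and switching sensors in engines are familiar examples. Identification from such data has been studied with empirical measures \cite{WZY}, recursive projection algorithms \cite{GZ} and Newton-type algorithms \cite{ZZG}.

Adaptive control is harder than identification, because the data are produced by the controller that is being tuned. For exactly observed outputs, its theory rests on the least-squares analysis of Lai and Wei \cite{LW} and on the convergence theorem of Guo and Chen \cite{GC} for self-tuning regulators; see \cite{Liu} for recent progress. With binary observations, the past outputs that make up the usual regressor are missing as well. Early results therefore concerned first-order models \cite{GZZ}, finite impulse responses with periodic references \cite{ZGZ}, or regulation to a setpoint \cite{ZW}.

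Zhang and Guo \cite{ZG} treated general stable minimum-phase systems and arbitrary bounded references. They estimate a growing number $p_n$ of impulse-response coefficients, and switch from certainty-equivalence feedback to random probing when the proposed input is too large. Their main theorem \cite[Theorem~2]{ZG} bounds the tracking regret by $O(n^{\delta}p_n)$ for all $\delta\in(\frac12+2b,1)$, where $b$ is a design constant. Their argument uses limit theorems for double array martingales \cite{GHH,HG} and a perturbation lemma for time-varying recursions of growing order. It ends with three cases for the switching times, whose details are deferred in the version cited here. We know of no other proof.

This paper gives a proof by counting. The estimator makes few large prediction errors, whatever the excitation. While it makes none, feedback keeps the output bounded, and the stable inverse of the \emph{true} plant then keeps the input below the switching level. Hence there are few switches, and a similar count shows that there is little probing. The only probabilistic tools in the main proof are the Hoeffding--Azuma inequalities and the Borel--Cantelli lemma.

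The estimator, its Lyapunov function and the controller are those of \cite{ZG}, which builds on \cite{ZZG}. Our Lemma~\ref{lem:exc} is a short-window form of \cite[Lemma~2]{ZG}. The one-step estimate behind Theorem~\ref{thm:est} is that of the online Newton method \cite{HAK}, which was used in \cite{ZYJ} to obtain confidence ellipsoids from one-bit data. Passing from such an ellipsoid to prediction errors by the determinant inequality of \cite{LW} is standard for linear bandits \cite{DHK,APS}, and exceptional times were counted in a related way for adaptive linear-quadratic control in \cite{AS}. Bounding the input through the true minimum-phase plant is classical \cite{GRC}. Our contribution is to use these ideas to count the switches and the probing times.

Our assumptions on the plant, the reference, the thresholds and the noise are exactly those of \cite{ZG}. The tuning needs two repairs. First, the initial gain matrices and their inverses must be uniformly bounded. Second, the projection radius printed in \cite{ZG} is slightly too large to imply the gain bound used there, and we shrink it by a constant factor arbitrarily close to one (Remark~\ref{rem:radius}). For the printed radius, our proof applies on almost every path on which that gain bound holds, and Proposition~\ref{prop} dispenses with the bound under further conditions.

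Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} presents the algorithms and the theorems, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:end} concludes, and the Appendix deals with the printed radius.

\subsubsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|x\|_M^2=x^{\top}Mx$. The smallest eigenvalue of $M$ is $\lambda_{\min}\{M\}$, and $I(\cdot)$ is an indicator. The letter $K$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the sample path but never on a time index.

\section{Problem formulation}\label{sec:problem}

The plant and the sensor are
\begin{equation}\label{plant}
A(z)y_{n+1}=B(z)u_n,\qquad s_{n+1}=I(y_{n+1}+w_{n+1}>c_n),\qquad n\ge0,
\end{equation}
where $z$ is the backward shift, and $A(z)=1+a_1z+\dots+a_pz^p$ and $B(z)=b_1+\dots+b_qz^{q-1}$ are unknown. The plant starts at rest. The controller observes $s_n$ but not $y_n$, and aims to make $n^{-1}\sum_{k=1}^n(y_k-y_k^*)^2$ tend to zero for a given reference $\{y_k^*\}$. Inputs are adapted to a filtration $\{\F_k\}$.

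\begin{assumption}\label{a1}
Neither $A(z)$ nor $B(z)$ has a zero in $|z|\le1$.
\end{assumption}
\begin{assumption}\label{a2}
The reference is bounded, and $y_{k+1}^*$ is $\F_k$-measurable and known at time $k$.
\end{assumption}
\begin{assumption}\label{a3}
The threshold $c_k$ is known and $\F_k$-measurable, and $|c_k|\le C$ for a constant $C>0$.
\end{assumption}
\begin{assumption}\label{a4}
The noise $w_k$ is $\F_k$-measurable and independent of $\F_{k-1}$. Its distribution function $F_k$ and density $f_k$ are known, and $\inf_{k\ge1}\inf_{|x|\le s}f_k(x)>0$ for every $s>0$.
\end{assumption}

Write $G(z)=B(z)/A(z)=\sum_{i\ge1}G_iz^{i-1}$ and $\theta=[G_1,G_2,\dots]^{\top}$. By Assumption~\ref{a1}, $G_1\neq0$, and both filters in
\begin{equation}\label{iir}
y_{n+1}=G(z)u_n,\qquad u_n=G^{-1}(z)y_{n+1}
\end{equation}
are causal with exponentially decaying coefficients.

\section{Main results}\label{sec:main}

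\subsection{Adaptive parameter estimation}

Fix $a>1$, let $p_n=\max\{1,\lfloor\log^an\rfloor\}$, and set
\[
\theta(n)=[G_1,\dots,G_{p_n}]^{\top},\qquad
\phi_k(n)=[u_k,\dots,u_{k-p_n+1}]^{\top},\qquad
U_k=\max_{0\le i\le k}|u_i|.
\]
The tail $T_n=\sum_{i>p_n}|G_i|$ decays faster than any power of $n$, and
\begin{equation}\label{tail}
|y_{k+1}-\phi_k^{\top}(n)\theta(n)|\le U_kT_n .
\end{equation}
The function $g(s)=\inf_{k\ge1}\inf_{|x|\le s+C}f_{k+1}(x)$ is positive and nonincreasing, and $g(s)\le1/(2s)$ because each $f_k$ is a density. Choose a positive nondecreasing sequence $\{\alpha_k\}$, deterministic or adapted, with $\alpha_k\to\infty$ and $\alpha_k^2=o(\sqrt k)$. For a constant $\kappa\in(0,1]$, put
\begin{equation}\label{radius}
h_k=\inf\{s\ge0:\ g(s)\le g(0)/\alpha_k\},\qquad d_k=\sqrt{\kappa h_k+1}.
\end{equation}
Then $1\le d_k\uparrow\infty$. The radius printed in \cite{ZG} corresponds to $\kappa=1$.

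\begin{algo}[\cite{ZG}]\label{alg}
For each $n\ge1$ and $0\le k<n$, compute
\begin{equation}\label{rec}
\begin{aligned}
\beta_k&=\inf\{f_{k+1}(x):\ |x|\le d_kU_k+C\},\\
P_{k+1}^{-1}(n)&=P_k^{-1}(n)+\beta_k^2\phi_k(n)\phi_k^{\top}(n),\\
e_{k+1}(n)&=s_{k+1}-1+F_{k+1}\big(c_k-\phi_k^{\top}(n)\theta_k(n)\big),\\
\theta_{k+1}(n)&=\Pi_k\big\{\theta_k(n)+\beta_kP_{k+1}(n)\phi_k(n)e_{k+1}(n)\big\},
\end{aligned}
\end{equation}
where $\Pi_k$ is the projection onto $\{x:\|x\|_1\le d_k\}$ in the norm $\|\cdot\|_{P_{k+1}^{-1}(n)}$. The initial values are deterministic, with $\theta_0(n)$ arbitrary and $K^{-1}I\le P_0(n)\le KI$ for all $n$.
\end{algo}

The matrix inversion formula turns \eqref{rec} into the form given in \cite{ZG}. No bound on $P_0(n)$ is stated there, but one is needed, since a rapidly vanishing $P_0(n)$ would suppress the updates. Let $\tilde\theta_k(n)=\theta(n)-\theta_k(n)$.

\begin{theorem}\label{thm:est}
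Under Assumptions~\ref{a1}, \ref{a3} and \ref{a4}, for every $\kappa\in(0,1]$ and every adapted input, Algorithm~\ref{alg} satisfies
\begin{equation}\label{est}
\|\tilde\theta_n(n)\|^2_{P_n^{-1}(n)}+\sum_{k=1}^{n}\beta_k^2\big[\phi_k^{\top}(n)\tilde\theta_k(n)\big]^2=O(p_n\log n)\quad\text{a.s.}
\end{equation}
\end{theorem}

To remove the weights $\beta_k$, define
\begin{equation}\label{rho}
\rho_n=\max\{1,\alpha_n,\beta_0^{-1},\dots,\beta_n^{-1}\},\qquad
\lambda_{\min}(n)=\lambda_{\min}\Big\{P_0^{-1}(n)+\sum_{k=0}^n\phi_k(n)\phi_k^{\top}(n)\Big\}.
\end{equation}
The purpose of the radius \eqref{radius} is to ensure the \emph{gain bound}
\begin{equation}\label{gain}
\rho_n=O(\alpha_n).
\end{equation}

\begin{remark}
The left side of \eqref{est} is at least $\rho_n^{-2}\lambda_{\min}(n)\|\tilde\theta_n(n)\|^2$, which bounds the estimation error. Suppose also that the input grows at most polynomially and that the initial values depend on $n$ only through $p_n$. Summing \eqref{est} over the at most $p_n$ dimensions used, and applying \eqref{tail}, gives $\sum_{k=1}^n[y_{k+1}-\phi_k^{\top}(k)\theta_k(k)]^2=O(\rho_n^2p_n^2\log n)$. Under \eqref{gain}, these are the two estimates of \cite[Theorem~1]{ZG}.
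\end{remark}

\subsection{Adaptive tracking control}

\subsubsection{Main ideas}
It is tempting to show that the estimated model is close to $G$ and therefore has a stable inverse. But \eqref{est} gives closeness in $\ell_2$, which is not enough when the order grows. For example, $Q_n(z)=1-(2/p_n)\sum_{i=1}^{p_n}z^i$ tends to $1$ in $\ell_2$. Yet the solution of $Q_n(z)u_n=1$ from rest is unbounded, since it is nonnegative and $\liminf u_n\ge1+2\liminf u_n$. (Thus \cite[Lemma~3]{ZG} needs a stronger hypothesis than the one stated.)

We never invert the estimated model. We need only two facts about it: it usually predicts the next output to within one, and its first coefficient stays away from zero when the controller has enough information.

\subsubsection{Adaptive controller}
The estimate used for control at time $t\ge1$ is
\begin{equation}\label{mod}
\hat\theta_t=\theta_t(t)+P_t^{1/2}(t)\zeta_t=[\hat G_{1t},\dots,\hat G_{p_tt}]^{\top},\qquad\|\zeta_t\|\le1 .
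\end{equation}
In \cite{ZG}, $\zeta_t$ is zero or a coordinate vector, multiplied by a scalar in $(0,1]$. We allow any adapted choice. The proposed input is
\begin{equation}\label{ce}
u_t^s=\hat G_{1t}^{-1}\Big(y_{t+1}^*-\sum_{i=2}^{p_t}\hat G_{it}u_{t-i+1}\Big),
\end{equation}
with $|u_t^s|=\infty$ if $\hat G_{1t}=0$. The starting values $u_0$ and $u_0^s$ are arbitrary. The probing signal $\{v_t\}$ is adapted, i.i.d.\ and independent of $\{w_t\}$, with $\E v_t=0$, $\E v_t^2=1$ and $|v_t|\le\bar v$. Fix $b\in(0,\frac14)$ and $\epsilon>0$, and put
\[
r_t=\min\{d_t,t^b\},\qquad\Lambda_t=\alpha_t^2p_t\log^{1+\epsilon}t .
\]
Starting from $\tau_1=1$, define
\begin{align}
\sigma_k&=\inf\{t\ge\tau_k:\ |u_t^s|>r_t+|u_0^s|\},\label{sigma}\\
\tau_{k+1}&=\inf\big\{t>\sigma_k:\ \lambda_{\min}(t)\ge\Lambda_t,\ \max\{|u_{t-p_t}|,\dots,|u_{t-1}|,|u_t^s|\}\le\sqrt{r_t}\,\big\},\label{tau}
\end{align}
and apply
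\begin{equation}\label{law}
u_t=\begin{cases}u_t^s,&\tau_k\le t<\sigma_k\quad\text{(feedback times)},\\ v_t,&\sigma_k\le t<\tau_{k+1}\quad\text{(probing times)}.\end{cases}
\end{equation}
The last summand in $\lambda_{\min}(t)$ involves the input that is being chosen. In \eqref{tau} it may be either omitted or evaluated at $u_t=u_t^s$; the proof covers both readings. Let $N_n$ be the number of probing times in $[1,n]$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $0<\kappa<1$. Under Algorithm~\ref{alg} and the control law \eqref{mod}--\eqref{law}, almost surely,
\begin{equation}\label{rate}
N_n=O\big(\alpha_n^2p_n^5\log^{2+\epsilon}n\big),\qquad
\sum_{k=1}^n(y_k-y_k^*)^2=O\big(r_n^2\alpha_n^2p_n^5\log^{2+\epsilon}n\big).
\end{equation}
In particular, the closed loop is stable and asymptotically optimal:
\begin{equation}\label{zgrate}
\sum_{k=1}^n(u_k^2+y_k^2)=O(n),\qquad
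\sum_{k=1}^n(y_k-y_k^*)^2=O(n^{\delta}p_n)\quad\text{for all }\delta\in(\tfrac12+2b,1).
\end{equation}
For $\kappa=1$, the same conclusions hold on almost every path that satisfies \eqref{gain}.
\end{theorem}

The second bound in \eqref{zgrate} is the conclusion of \cite[Theorem~2]{ZG}.

\begin{remark}
Since $g(s)\le1/(2s)$, we have $r_n^2\le h_n+1=O(\alpha_n)$. With $\kappa<1$ and $\alpha_n=\log(n+2)$, the regret is therefore $O(\log^{5a+5+\epsilon}n)$ almost surely.
\end{remark}

\begin{remark}\label{rem:radius}
The analysis in \cite{ZG} also rests on \eqref{gain}, which is asserted there, for $\kappa=1$, in the proof of the estimation theorem. It does not follow from the input constraint: for i.i.d.\ centered Gaussian noise and $U_k=d_k$, one finds $\alpha_k\beta_k=g(0)g(h_k+1)/g(h_k)\to0$. This is our only reason for introducing $\kappa$.
\end{remark}

The printed radius can often be kept without assuming \eqref{gain}. Call the probing \emph{non-anticipated} if there are $\sigma$-algebras $\F_{t-1}\subset\mathcal G_t\subset\F_t$ such that $\hat\theta_t$ and the decision to probe at time $t$ are $\mathcal G_t$-measurable, while $v_t$ is independent of $\mathcal G_t$. This is the case when the controller decides first and then draws $v_t$ afresh.

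\begin{proposition}\label{prop}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $\kappa=1$, and let the probing be non-anticipated. Then \eqref{rate} holds almost surely with $\rho_n$ in place of $\alpha_n$. Moreover, \eqref{zgrate} holds almost surely in each of the following cases:
\begin{itemize}
\item[(a)] $\log g(s+c\sqrt s)/\log g(s)\to1$ as $s\to\infty$ for every $c>0$, as for i.i.d.\ Gaussian, logistic, Laplace or Student noise;
\item[(b)] $g(2d_n^2)\ge n^{-1/4}$ for large $n$, which is true for any admissible noise if $\alpha_n$ grows slowly enough.
\end{itemize}
\end{proposition}

\section{Proof of main results}\label{sec:proof}

We use two standard inequalities \cite{Hoe,Azu}. If a centered random variable $\xi$ lies in an interval of length one, then $\E e^{x\xi}\le e^{x^2/8}$ for all real $x$ (Hoeffding). If $X$ is a sum of $L$ martingale differences, each bounded in absolute value by $D$, then $\PP(|X|\ge x)\le2e^{-x^2/(2LD^2)}$ for all $x>0$ (Azuma).

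\subsection{Proof of Theorem \ref{thm:est}}

Fix $n$ and suppress it in $\phi_k$, $\theta_k$, $\tilde\theta_k$, $P_k$ and $e_k$. Put
\[
x_k=\beta_k\phi_k,\qquad\pi_k=x_k^{\top}\tilde\theta_k,\qquad
\delta_k=\beta_k\big(y_{k+1}-\phi_k^{\top}\theta(n)\big),\qquad V_k=\|\tilde\theta_k\|^2_{P_k^{-1}} .
\]
As $f_{k+1}$ integrates to one, $\beta_kd_kU_k\le\frac12$. Hence the entries of $x_k$ are bounded by $\frac12$, $|\delta_k|\le T_n/2$, and $|\pi_k|\le(\|\theta\|_1+d_k)/(2d_k)$ for $k\ge1$.

Let $k_0$ be the first $k\ge1$ with $d_k\ge\|\theta\|_1$, and take $k\ge k_0$, so that $|\pi_k|\le1$. By Assumption~\ref{a4},
\[
\mu_k:=\E[e_{k+1}\mid\F_k]=F_{k+1}(c_k-\phi_k^{\top}\theta_k)-F_{k+1}(c_k-y_{k+1}).
\]
Both arguments lie in the interval $|x|\le d_kU_k+C$, on which $f_{k+1}\ge\beta_k$, and their difference is $(\pi_k+\delta_k)/\beta_k$. Thus $(\pi_k+\delta_k)\mu_k\ge(\pi_k+\delta_k)^2$. Since $|\mu_k|\le1$, this gives $\pi_k\mu_k\ge\pi_k^2-3|\delta_k|$.

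The convex set onto which $\Pi_k$ projects contains $\theta(n)$, so the projection does not increase the distance to $\theta(n)$. With $\xi_{k+1}=e_{k+1}-\mu_k$, we obtain
\begin{align*}
V_{k+1}&\le V_k+\pi_k^2-2\pi_ke_{k+1}+e_{k+1}^2x_k^{\top}P_{k+1}x_k\\
&\le V_k-\pi_k^2-2\pi_k\xi_{k+1}+3T_n+\log\frac{\det P_k}{\det P_{k+1}} .
\end{align*}
Here we used $|e_{k+1}|\le1$, the identity $x_k^{\top}P_{k+1}x_k=1-\det P_{k+1}/\det P_k$, and $1-x\le-\log x$. Summation gives, for $n\ge k_0$,
\begin{equation}\label{sum}
V_n+\frac12\sum_{k_0\le k<n}\pi_k^2\le V_{k_0}+3nT_n+\log\frac{\det P_0}{\det P_n}+Z_n,\qquad
Z_n=-\sum_{k_0\le k<n}\Big(2\pi_k\xi_{k+1}+\frac{\pi_k^2}2\Big).
\end{equation}
The term $V_{k_0}$ is bounded uniformly in $n$, because $\|\tilde\theta_{k_0}\|\le2d_{k_0}$ and $x_k$ has at most $k+1$ nonzero entries. Also $nT_n\to0$, and the logarithm is at most $p_n\log(1+Knp_n)=O(p_n\log n)$.

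Given $\F_k$, the variable $\xi_{k+1}$ is a centered Bernoulli variable, while $\pi_k$ and the event $\{k\ge k_0\}$ are known. Hoeffding's inequality, applied conditionally to one term after another, gives $\E e^{Z_n}\le1$. Hence $\PP(Z_n>2\log n)\le n^{-2}$, and by the Borel--Cantelli lemma $Z_n\le2\log n$ for all large $n$, almost surely. Finally, the terms $\pi_k^2$ with $1\le k<k_0$ or $k=n$ contribute $O(1)$. This proves \eqref{est}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

The switching rule gives $U_t\le r_t+K$. Therefore $|y_{t+1}|\le Kr_t$ and $U_tT_t\le K/t$. Define
\[
\eta_t=y_{t+1}-\phi_t^{\top}(t)\hat\theta_t,\qquad
E_n=\sum_{t=1}^n\min\{1,\eta_t^2\},\qquad
\lambda_t=\lambda_{\min}\Big\{\sum_{k<t}\phi_k(t)\phi_k^{\top}(t)\Big\}.
\]
We begin with two lemmas, which hold for every $\kappa\in(0,1]$.

\begin{lemma}\label{lem:pred}
Almost surely, $\lambda_t(G_1-\hat G_{1t})^2=O(\rho_t^2p_t\log t)$ and $E_n=O(\rho_n^2p_n^2\log^2n)$.
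\end{lemma}

\begin{proof}
Let $\Delta_t=\theta(t)-\hat\theta_t$. By \eqref{mod}, $\|\Delta_t\|_{P_t^{-1}(t)}\le\|\tilde\theta_t(t)\|_{P_t^{-1}(t)}+1$. So Theorem~\ref{thm:est} and the definition of $\rho_t$ give
\begin{equation}\label{ell}
\|\Delta_t\|^2+\sum_{k<t}[\phi_k^{\top}(t)\Delta_t]^2\le\Gamma_t:=K\rho_t^2p_t\log(t+1),\qquad t\ge1,
\end{equation}
where we may assume $\Gamma_t\ge1$. The first claim follows.

Now fix $n$. For $t\le n$, pad $\Delta_t$ with zeros to length $p_n$, and put
\[
M_t=I+\sum_{k<t}\phi_k(n)\phi_k^{\top}(n),\qquad\ell_t=\|\phi_t(n)\|^2_{M_t^{-1}} .
\]
Then \eqref{ell} gives $\|\Delta_t\|^2_{M_t}\le\Gamma_n$, and the Cauchy--Schwarz inequality gives $[\phi_t^{\top}(n)\Delta_t]^2\le\Gamma_n\ell_t$. By \eqref{tail}, $|\eta_t-\phi_t^{\top}(n)\Delta_t|\le K/t$. Since $\min\{1,\ell_t\}\le2\log(1+\ell_t)$ and $1+\ell_t=\det M_{t+1}/\det M_t$,
\[
E_n\le K+2\Gamma_n\sum_{t=1}^n\min\{1,\ell_t\}\le K+4\Gamma_n\log\det M_{n+1}.
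\]
Finally, $\log\det M_{n+1}\le p_n\log(1+(n+1)p_nU_n^2)=O(p_n\log n)$.
\end{proof}

\begin{lemma}\label{lem:exc}
Let $L=p_n^3$ and $\psi_k=[v_k,\dots,v_{k-p_n+1}]^{\top}$. Almost surely, for all large $n$,
\[
\sum_{k=t-L}^{t-1}\psi_k\psi_k^{\top}\ge\frac L2I\qquad\text{for all }t\in[2L,n].
\]
\end{lemma}

\begin{proof}
Each entry of $\sum_{k=t-L}^{t-1}(\psi_k\psi_k^{\top}-I)$ is a sum of $L$ martingale differences bounded by $\bar v^2$. By Azuma's inequality, its absolute value exceeds $L/(2p_n)$ with probability at most $2e^{-p_n/(8\bar v^4)}$. There are at most $np_n^2$ choices of $t$ and of the entry, and $\sum_nnp_n^2e^{-p_n/(8\bar v^4)}<\infty$ because $a>1$. By the Borel--Cantelli lemma, all these matrices have norm at most $L/2$ once $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\kappa<1$, then $d_kU_k\le d_k(d_k+K)=(\kappa+o(1))h_k<h_k$ for large $k$. Hence $\beta_k\ge g(d_kU_k)>g(0)/\alpha_k$ for large $k$, which implies \eqref{gain}. It therefore suffices to fix a path on which \eqref{gain} and both lemmas hold. The rest of the argument is deterministic.

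Call $t$ a \emph{miss} if $|\eta_t|>1$. There are at most $E_n$ misses in $[1,n]$. When $\hat G_{1t}\ne0$, the definition \eqref{ce} is equivalent to
\begin{equation}\label{key}
\hat G_{1t}(u_t^s-u_t)=y_{t+1}^*-y_{t+1}+\eta_t .
\end{equation}
At a feedback time, this says that $y_{t+1}-y_{t+1}^*=\eta_t$. At a probing time, it bounds the input that was proposed but not applied:
\begin{equation}\label{prop-input}
t\text{ is a probing time, not a miss, and }|\hat G_{1t}|\ge|G_1|/2\quad\Longrightarrow\quad|u_t^s|\le K(1+|y_{t+1}|).
\end{equation}
By Lemma~\ref{lem:pred} and \eqref{gain}, $\lambda_t(G_1-\hat G_{1t})^2=o(\Lambda_t)$. So, for large $t$,
\begin{equation}\label{first}
\lambda_t\ge\Lambda_t/3\quad\Longrightarrow\quad|\hat G_{1t}|\ge|G_1|/2 .
\end{equation}

\emph{Step 1: there are few switches.}
Let $k$ be large, with $\sigma_k<\infty$, and write $\tau=\tau_k$, $\sigma=\sigma_k$. We claim that $[\tau,\sigma]$ contains a miss, or $p_\sigma>p_\tau$, or $\Lambda_\sigma>2\Lambda_\tau$.

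Suppose not. Then \eqref{tau} gives $\lambda_\sigma\ge\lambda_{\min}(\tau)-\|P_0^{-1}(\tau)\|\ge\Lambda_\tau-K\ge\Lambda_\sigma/3$. By \eqref{first}, the bound \eqref{prop-input} applies at time $\sigma$.

Let $\bar u$ be the input with all values before time $\tau-p_\tau$ replaced by zero, and let $\bar y_{t+1}=G(z)\bar u_t$. For $t<\tau$, the second test in \eqref{tau} gives $|\bar y_{t+1}|\le\|\theta\|_1\sqrt{r_\tau}$. For $t\ge\tau$ we have $|\bar y_{t+1}-y_{t+1}|\le U_\tau T_\tau\le K$, and for $\tau\le t<\sigma$ we have $|y_{t+1}|\le|y_{t+1}^*|+1$. Thus $|\bar y_{t+1}|\le K\sqrt{r_\tau}$ for all $t<\sigma$.

The stable inverse in \eqref{iir} now gives $|\bar u_t|\le K\sqrt{r_\tau}$ for all $t<\sigma$. Since $\bar u_\sigma=v_\sigma$, it follows that $|y_{\sigma+1}|\le K\sqrt{r_\tau}$. By \eqref{sigma} and \eqref{prop-input},
\[
r_\sigma<|u_\sigma^s|\le K\sqrt{r_\sigma},
\]
which is impossible for large $k$. This proves the claim.

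The intervals $[\tau_k,\sigma_k]$ are disjoint, and $p_t$ and $\Lambda_t$ are nondecreasing. Hence the number $S_n$ of probing phases begun by time $n$ satisfies
\begin{equation}\label{switch}
S_n\le E_n+p_n+\log_2(\Lambda_n/\Lambda_2)+K=O(E_n+p_n).
\end{equation}

\emph{Step 2: there is little probing.}
Fix a large $n$ and let $L=p_n^3$. Cut the part of each probing phase that lies in $[1,n]$ into blocks of $2L$ consecutive times and a shorter remainder. Number all the blocks chronologically, and let $t$ be the last time of the $i$th block.

For $t-L\le k<t$ we have $\phi_k(n)=\psi_k$. Applying Lemma~\ref{lem:exc} to the first $i$ blocks, and passing to the leading $p_t\times p_t$ submatrix, gives $\lambda_t\ge iL/2$. Moreover, $u_{t-p_t},\dots,u_t$ are bounded by $\bar v$, so $|y_{t+1}|\le K$ by \eqref{tail}.

Suppose that $i\ge2\Lambda_n/L$ and that $t$ is not a miss. Then $\lambda_{\min}(t)\ge\lambda_t\ge\Lambda_t$. If $t$ exceeds a constant independent of $n$, then \eqref{first} and \eqref{prop-input} give $\max\{\bar v,|u_t^s|\}\le K\le\sqrt{r_t}$. Both tests in \eqref{tau} are then passed at $t$. This is impossible, because $t$ is a probing time and is not the first of its phase. Hence there are at most $2\Lambda_n/L+E_n+K$ blocks. Adding the remainders, and using \eqref{switch} and Lemma~\ref{lem:pred}, we get
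\begin{equation}\label{count}
N_n\le4\Lambda_n+2L(E_n+S_n+K)=O\big(\rho_n^2p_n^5\log^{2+\epsilon}n\big).
\end{equation}

\emph{Step 3: the regret.}
For $t\le n$, the error $|y_{t+1}-y_{t+1}^*|$ is at most $Kr_n$, and at feedback times it equals $|\eta_t|$. Therefore
\[
\sum_{k=1}^n(y_k-y_k^*)^2\le Kr_n^2(1+E_n+N_n).
\]
With \eqref{count}, Lemma~\ref{lem:pred} and \eqref{gain}, this proves \eqref{rate}. Since $r_n^2\alpha_n^2=o(n^{1/2+2b})$, the second bound in \eqref{zgrate} follows. It implies $\sum_{k\le n}y_k^2=O(n)$, and then $\sum_{k\le n}u_k^2=O(n)$ by \eqref{iir}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

With the gain bound in force, the optimality of the Zhang--Guo controller follows from one estimate for the identifier, one estimate for the probing signal, and a count of large prediction errors. The identity \eqref{key} makes the count possible, since it ties the input that triggers a switch to a prediction error at the input actually applied. We have not tried to optimize the logarithmic powers in \eqref{rate}, and we do not show that switching eventually stops. For the printed radius $\kappa=1$, we do not claim the rate \eqref{zgrate} when both \eqref{gain} and the conditions of Proposition~\ref{prop} fail.

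\appendix[Proof of Proposition \ref{prop}]

We use L\'evy's form of the Borel--Cantelli lemma \cite[Section~12.15]{Wil}. For events $H_t\in\mathcal G_{t+1}$, it states that $\sum_{t\le n}I(H_t)\big/\sum_{t\le n}\PP(H_t\mid\mathcal G_t)\to1$ almost surely on the event that the denominator diverges. In particular,
\begin{equation}\label{levy}
\sum_{t\le n}\PP(H_t\mid\mathcal G_t)=O\Big(1+\sum_{t\le n}I(H_t)\Big)\quad\text{a.s.}
\end{equation}

There is a $q_0>0$ such that $\PP(|v_t-x|>\frac12)\ge q_0$ for all real $x$. Indeed, this probability is one if $|x|>\bar v+\frac12$, and otherwise
\[
1\le\E(v_t-x)^2\le\tfrac14+(2\bar v+\tfrac12)^2\,\PP(|v_t-x|>\tfrac12).
\]
Let $W_t\in\mathcal G_t$ be the event that $t$ is a probing time with $|\hat G_{1t}|<|G_1|/2$, and let $H_t=\{|\eta_t|>|G_1|/4\}\in\F_t\subset\mathcal G_{t+1}$. On $W_t$ we can write $\eta_t=(G_1-\hat G_{1t})(v_t-X_t)$, where $X_t$ is $\mathcal G_t$-measurable and $|G_1-\hat G_{1t}|>|G_1|/2$. Hence $\PP(H_t\mid\mathcal G_t)\ge q_0I(W_t)$, and \eqref{levy} gives $\sum_{t\le n}I(W_t)=O(1+E_n)$ almost surely.

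Now count the times at which $W_t$ occurs as misses too. There are still $O(1+E_n)$ misses in $[1,n]$, and the bound in \eqref{prop-input} holds at every probing time that is not a miss. So \eqref{first} is no longer needed. It was the only use of \eqref{gain} in Steps~1 and~2, so \eqref{count} remains valid, and Step~3 gives \eqref{rate} with $\rho_n$ in place of $\alpha_n$.

To obtain \eqref{zgrate}, it suffices to show that $\rho_n\le n^{1/4+o(1)}$. In case (a), put $s=h_k-1$. For large $k$ we have $d_kU_k\le s+K\sqrt s$ and $g(s)>g(0)/\alpha_k$, so $\log(1/\beta_k)\le(1+o(1))\log\alpha_k$. In case (b), $d_kU_k\le2d_k^2$ for large $k$, so $\beta_k\ge k^{-1/4}$. Since $\alpha_n=o(n^{1/4})$, the required bound holds in both cases.\qed

\end{document}
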